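# MATRIX MULTIPLICATION LOWER BOUNDS FOR COORDINATE-FREE AND CLUSTER-STABLE MODELS OF SEVERAL EXTREME EIGENPAIRS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Block unconstrained models for the $r$ smallest eigenpairs of a real symmetric $n$-by-$n$ matrix avoid orthogonalization, but still contain a dense matrix product of format $n\times r\times r$. We prove that its cost is unavoidable for two classes of smooth, exact models that access the matrix through matrix-vector products. The first consists of coordinate-free models with a compact set of minimizers, for $n\ge2r$ and fewer than $n-r$ such products. The second requires no symmetry. It consists of models and fixed-point iterations that use $O(r)$ such products and satisfy a uniform error bound near an $r$-fold eigenvalue, with $r$ and $n/r$ sufficiently large. The second bound holds even if all fixed linear maps and $nr/100$ inner products are free in the evaluation of the gradient or the iteration. For implementations by vector updates, it gives an unconditional $\Omega(nr^2)$ bound. The quartic model of Jiang, Cui and Dai attains these bounds up to constant factors.

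**Key words:** *extreme eigenpairs, variational principles, orthogonalization-free methods, lower bounds, matrix multiplication*

**Mathematics Subject Classification:** *15A18, 65F15, 65K10, 68Q17*

## 1 Introduction

This paper concerns the cost of characterizing the invariant subspace $\mathcal E(A)$ that belongs to the $r$ smallest eigenvalues of a real symmetric matrix $A\in\mathbb R^{n\times n}$. When $A$ is sparse and $r$ is large, orthogonalizing $r$ vectors can cost much more than multiplying them by $A$. In search of cheaper variational principles, Jiang, Cui and Dai [9] extended those of Auchmuty [1] to blocks. Their basic model is

$$\min_{X\in\mathbb R^{n\times r}}\ P_\mu(X)=\tfrac14\|X^{\mathrm T}X\|_{\mathrm F}^2+\tfrac12\operatorname{tr}\big(X^{\mathrm T}(A-\mu I)X\big),\tag{1.1}$$

and they also studied a $\beta$-order model and a more general family. One iteration of their method takes $3nr^2$ operations besides the products with $A$. This is still the order of an orthogonalization.

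The same term occurs in orbital minimization [12], trace-penalty minimization [17] and the triangularized method of [7]. Sketching has recently been used to reduce the dense work of block eigensolvers [8, 10]. These efforts raise the question whether a sufficiently ingenious model can remove the term altogether.

We give a negative answer for two broad classes. Let $\mathsf R(n,r,r)$ be the tensor rank of multiplying an $n$-by-$r$ matrix by an $r$-by-$r$ matrix. Consider a smooth program that uses $q$ products with $A$ and characterizes $\mathcal E(A)$ exactly.

- Suppose the model is invariant under orthogonal changes of coordinates and has a compact set of minimizers. If $n\ge2r\ge4$ and $q<n-r$, one evaluation needs at least $\mathsf R(n,r,r)/72$ nonlinear operations (Theorem 2.1). Nothing is assumed about conditioning.
- Suppose instead that its optimality equations satisfy a uniform error bound near a matrix with $\lambda_1=\dots=\lambda_r<\lambda_{r+1}$. If $q\le kr$, and $r/k$ and $n/(k^3r)$ exceed absolute constants, evaluating the equations needs $\Omega(\mathsf R(n,r,r)/k)$ nonlinear operations (Theorem 2.6). Auxiliary variables, sketches and fixed preconditioners are all allowed.
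- In the second setting, an implementation by vector updates needs at least $r^2/64$ variable coefficients. For any $q$ and sufficiently large $n$, it needs at least $r(r+1)/2-q$ (Theorem 2.7). The gradient of (1.1) uses $r(r+1)/2$.

The closest earlier results are of two kinds. Inversion, determinants and orthogonal bases are known to be as hard as matrix multiplication [2, 4, 5], but those reductions charge for every operation on the input matrix. Query lower bounds such as [15, 18] count products with $A$ and leave all other arithmetic free. Our question concerns the arithmetic that remains when the products with $A$ are supplied, and the difficulty is that those products can themselves multiply matrices.

We overcome this by comparing several matrices that the program cannot distinguish, and combining their second-order identities so that the contribution of the products with $A$ cancels. Three classical ideas are used: Strassen's extraction of bilinear algorithms from Taylor expansions [16], the modification of a matrix on unqueried directions [13], and the self-correction of matrix multiplication [3].

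Coordinate-free models are treated in §2.1 and general models in §2.2. In §3 we draw consequences for algorithms and examine the sharpness of the bounds. The last section discusses their scope.

**Notations:** Eigenvalues $\lambda_i(A)$ are in ascending order, and $m=n-r$. For a matrix $X$ or $V$ with $n$ rows, subscripts 1 and 2 denote its first $r$ and last $m$ rows. We write $\langle Y,Z\rangle=\operatorname{tr}(Y^{\mathrm T}Z)$, and $e_i$ is a coordinate vector. Smooth means $C^\infty$.

The rank of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. Bilinear maps are identified with trilinear forms. Thus $\mathsf R(a,b,c)$ is the rank of $\langle Y,F\Delta\rangle$ for $F\in\mathbb R^{a\times b}$ and $\Delta\in\mathbb R^{b\times c}$. It is symmetric in $a,b,c$, is monotone and subadditive in each, and is at least $ab$; see [4].

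## 2 Lower Bounds for Variational Principles

A *program* starts from an input vector $z$ and computes further real values by a fixed sequence of steps of four types:

- **(a)** an affine function of earlier values;
- **(b)** a product $uv$ of two earlier values, or $\varphi(u)$ for a smooth function $\varphi$ of one variable;
- **(c)** an arbitrary smooth real function of all earlier values;
- **(d)** the $n$ entries of $Av$, where the *query* $v$ is a vector of earlier values.

Let $L$, $p$ and $q$ be the numbers of steps of types (b), (c) and (d). We collect all values, including inputs and outputs, in a vector $w$, and the queries in $V\in\mathbb R^{n\times q}$. The matrix $A$ enters only through (d). The constants of the program may be tuned to any fixed reference matrix.

Steps (a) are never counted, so fixed preconditioners, transforms and sketches are free. Steps (b) provide divisions, powers and logarithms. Steps (c) make an inner product, or an entire smooth dense computation, cost only one step for each number returned.

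Reverse differentiation [2] turns a program with $p=0$ for a real function into a program for its gradient, with at most $3L$ steps (b) and $2q$ queries.

We shall repeatedly use the following form of the chain rule. Let $z$ and $A$ depend smoothly on two parameters $(a,t)$. Write $\delta$ for $\partial_a$ and a dot for $\partial_t$, evaluated at $(0,0)$. The mixed derivative of the result of a step equals the linearized step applied to the mixed derivatives of its arguments, plus a *source term*. The source term is zero for (a) and some real number for (c). For the $g$-th step of type (b) it is

$$\beta_g(\delta w,\dot w)=\delta u\,\dot v+\dot u\,\delta v\qquad\text{or}\qquad\beta_g(\delta w,\dot w)=\varphi''(u)\,\delta u\,\dot u.\tag{2.1}$$

For the steps (d) together it is

$$\delta A\,\dot V+\dot A\,\delta V+\delta\dot A\,V.\tag{2.2}$$

### 2.1 Coordinate-Free Models

Consider a model $f(X,y;A)$ with $X\in\mathbb R^{n\times r}$ and any number of auxiliary scalars $y$. Suppose its program is defined for all $X$ of rank $r$, all $y$, and all symmetric $A$ with spectrum in an open interval $\mathcal I$. We call the model *coordinate-free* if

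$$f(OX,y;OAO^{\mathrm T})=f(X,y;A)\qquad\text{for every orthogonal }O.$$

For such a model, correctness on a single matrix already forces a matrix multiplication.

**Theorem 2.1.** *Let $n\ge2r\ge4$, and let a coordinate-free model be computed by a program with $p=0$ and $q<n-r$. Let $\lambda<\nu$ belong to $\mathcal I$. Suppose that for $A=\operatorname{Diag}(\lambda I_r,\nu I_m)$ the minimizers $(X,y)$ form a nonempty compact set, and each minimizing $X$ spans $\mathcal E(A)$. Then*

$$L\ge\mathsf R(n,r,r)/72.$$

*Proof.* Put $A_\xi=\operatorname{Diag}(\lambda I_r,\xi I_m)$ for $\xi\in[\lambda,\nu]$. We first show that

$$f(X,y;A_\nu)=f(X,y;\lambda I)\qquad\text{whenever }X_2=0.\tag{2.3}$$

Run the program at $(X,y;A_\xi)$. Since $q<m$, some unit vector $u$ supported on the last $m$ coordinates is orthogonal to every query. Adding a small multiple of $uu^{\mathrm T}$ to $A_\xi$ leaves the run unchanged, so the derivative of $f$ in this direction vanishes.

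Orthogonal transformations of the last $m$ coordinates fix $X$ and $A_\xi$. Hence the derivative vanishes for every unit vector $u$ supported there. Summing over an orthonormal basis gives $\partial_\xi f(X,y;A_\xi)=0$, which proves (2.3).

By invariance, $f(X,y;\lambda I)=\psi(X^{\mathrm T}X,y)$, where $\psi(H,y)$ is smooth for positive definite $H$. By (2.3), the minimizers of $\psi$ form a nonempty compact set. Take a compact neighborhood of this set inside the domain. For every small linear function $h$, the minimum of $\psi-h$ over this neighborhood is attained in its interior. There $\nabla\psi=h$, and the Hessian is positive semidefinite.

By Sard's theorem we may choose $h$ to be a regular value of $\nabla\psi$. We thus obtain a point $(H,y)$ at which the Hessian is positive definite. In particular, its $H$-block $\mathcal H$ is an invertible map on symmetric matrices.

Fix this $y$, and evaluate the gradient $2X\nabla_H\psi(X^{\mathrm T}X,y)$ at

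$$X(a,t)=\begin{bmatrix}(H+tZ)^{1/2}\\ aF\end{bmatrix},\qquad Z=Z^{\mathrm T}.$$

The mixed derivative of its lower block is $2F\mathcal H(Z)$.

On the other hand, $\delta\dot X=0$, and the queries are linear steps because $A=\lambda I$ is fixed. The mixed derivative of each output is therefore a fixed linear combination of at most $3L$ terms (2.1). In these terms $\delta w$ is linear in $F$ and $\dot w$ is linear in $Z$. Consequently, $(F,Z)\mapsto F\mathcal H(Z)$ has rank at most $6L$.

Restricting $\mathcal H(Z)$ to symmetric matrices with a single pair of off-diagonal blocks gives $\mathsf R(m,\lfloor r/2\rfloor,\lceil r/2\rceil)\le6L$. A product of format $n\times r\times r$ splits into at most $2\cdot3\cdot2$ products of this format. □

### 2.2 General Unconstrained Models

Sketches and preconditioners destroy the invariance used above. We now drop it, and we no longer require an objective function. The program has an arbitrary input $z$ and two outputs: a residual vector $G(z;A)$, such as a gradient, and a matrix $X(z;A)\in\mathbb R^{n\times r}$.

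**Assumption 2.2.** The program is defined near $(z_0,A_0)$, where $G(z_0;A_0)=0$ and

$$\lambda:=\lambda_1(A_0)=\dots=\lambda_r(A_0)<\lambda_{r+1}(A_0).$$

There is $\kappa>0$ such that the following hold for all $z$ near $z_0$ and all symmetric $A$ near $A_0$.

- **(A1)** If $G(z;A)=0$, the columns of $X(z;A)$ form a basis of $\mathcal E(A)$.
- **(A2)** There is $\tilde z$ with $G(\tilde z;A)=0$ and $\|z-\tilde z\|\le\kappa\|G(z;A)\|$.

We call such a program *cluster-stable*. Condition (A2) is the usual local error bound [11], taken uniformly in $A$; see [14] for its relation to nondegeneracy at nonisolated minimizers. It says that the equations do not become arbitrarily ill-conditioned merely because the wanted eigenvalues approach one another. No bound on the size of $\kappa$ is imposed.

The first lemma removes the nonuniqueness of the solutions.

**Lemma 2.3.** *Under Assumption 2.2, affine changes of the input and the residual produce a program with the following properties for $A$ in a neighborhood $\mathcal A$ of $A_0$.*

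1. *The equations of its steps, together with $G=0$, have a locally unique smooth solution $w(A)$. Their Jacobian in $w$ is nonsingular there.*
2. *The corresponding output $X(A)$ is a basis of $\mathcal E(A)$.*
3. *If $A,\tilde A\in\mathcal A$ and $\tilde AV(A)=AV(A)$, then $w(\tilde A)=w(A)$.*

*Proof.* Let $J=\partial_zG(z_0;A_0)$. Choose $B_1,B_2$ so that $B_1JB_2$ is the identity of order $\operatorname{rank}J$. Then $J=JB_2B_1J$, so $E=G-JB_2B_1G$ has zero $z$-derivative at $(z_0,A_0)$.

Suppose $B_1G(z;A)=0$ at a sufficiently close point, and take $\tilde z$ from (A2). Then

$$\|G(z;A)\|=\|E(z;A)-E(\tilde z;A)\|\le\frac{\|z-\tilde z\|}{2\kappa}\le\frac12\|G(z;A)\|.$$

Thus $G(z;A)=0$, and (A1) applies.

Substitute $z=z_0+B_2\zeta$ and replace $G$ by $B_1G$. The new residual has a nonsingular Jacobian in $\zeta$. Each step determines its result from earlier values, so the full Jacobian in $w$ is also nonsingular. The implicit function theorem gives the first two statements.

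For the third, the runs with $A$ and $\tilde A$ on the input $\zeta(A)$ coincide. Local uniqueness completes the proof. □

We next prepare the perturbations. Orthogonal changes of coordinates use only affine steps, so assume $A_0=\operatorname{Diag}(\lambda I_r,D)$. For symmetric $S$ near $\lambda I_r$, write $w(S)$, $V(S)$ and $X(S)$ for the values at $\operatorname{Diag}(S,D)$. Then

$$X(S)=\begin{bmatrix}C(S)\\0\end{bmatrix}$$

with $C(S)$ nonsingular. Put $\Theta(S)=C(S)^{-1}SC(S)$.

By smoothness, there is $M$ such that $\|\dot CC^{-1}\|_{\mathrm F}\le M\|\dot S\|_{\mathrm F}$ along all curves near $\lambda I_r$. Fix a small $\varepsilon>0$ with $\varepsilon M\le1/4$ and $\lambda+\varepsilon<\lambda_1(D)$, such that all of the above holds for $\|S-\lambda I\|_2<\varepsilon$.

Let $\mathcal S$ be a nonempty manifold of such matrices, invariant under orthogonal similarity; it will be specified later. Choose $S_*\in\mathcal S$ at which $V_2(S)$ has maximal rank. The orthogonal projector $Q(S)$ onto $(\operatorname{range}V_2(S))^\perp$ is then smooth on $\mathcal S$ near $S_*$.

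Rotate the first $r$ coordinates and multiply the output on the right by a constant matrix, so that

$$S_*=\operatorname{Diag}(\theta_1,\dots,\theta_r),\qquad C(S_*)=I.$$

Neither change affects $M$. At $S_*$ we have $\dot\Theta=\dot S+S_*\dot C-\dot CS_*$, and hence

$$\|\dot\Theta-\dot S\|_{\mathrm F}\le2\varepsilon M\|\dot S\|_{\mathrm F}\le\tfrac12\|\dot S\|_{\mathrm F}.\tag{2.4}$$

Finally, given an integer $K$, choose $0<\sigma_1<\dots<\sigma_K$ so small that $\operatorname{Diag}(S_*,D_j)\in\mathcal A$, where

$$D_j=D+\sigma_jQ(S_*).$$

Write $W_j(\theta)=(D_j-\theta I)^{-1}$.

The following lemma is the main step. Its point is that the term $nq$ in (2.5) is not multiplied by $K$.

**Lemma 2.4.** *There are linear maps $F\mapsto\delta_jw$ on $\mathbb R^{m\times r}$, matrices $M_{jg}\in\mathbb R^{m\times r}$, and subspaces $\mathcal F\subset\mathbb R^{m\times r}$ and $\mathcal N\subset(\mathbb R^{m\times r})^K$ with*

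$$\operatorname{codim}\mathcal F\le Kq(q+r),\qquad\dim\mathcal N\le nq+K(p+q^2+2qr),\tag{2.5}$$

*such that, for all $F=[f_1,\dots,f_r]\in\mathcal F$ and all $\dot S$ tangent to $\mathcal S$ at $S_*$,*

$$\left(\sum_{i=1}^rW_j(\theta_i)f_ie_i^{\mathrm T}\dot\Theta-\sum_{g=1}^L\beta_g(\delta_jw,\dot w)M_{jg}\right)_{j=1}^K\in\mathcal N.\tag{2.6}$$

*Here $\dot w$ is the derivative of $w(S)$ in the direction $\dot S$. Moreover, if $\vartheta_1,\dots,\vartheta_K$ are distinct eigenvalues of $S_*$, the block matrix $\mathcal C=[W_j(\vartheta_i)]_{i,j}$ has rank at least $Km-K^2q$.*

*Proof.* Take a curve $S(t)$ in $\mathcal S$ through $S_*$ with tangent $\dot S$. Write $C(t)$, $Q(t)$ and $\Theta(t)$ for the corresponding values, and consider

$$A_j(a,t)=\begin{bmatrix}S(t)&aC(t)^{-\mathrm T}F^{\mathrm T}\\ aFC(t)^{-1}&D+\sigma_jQ(t)\end{bmatrix}.$$

Since $Q(t)V_2(S(t))=0$, Lemma 2.3 gives $w(A_j(0,t))=w(S(t))$. Thus $w$ and $\dot w$ are the same for all $j$. The $a$-derivative $\delta_jw$ is linear in $F$ and independent of $\dot S$.

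We first use the invariance of the subspace. Along each family, $A_jX=X\Theta_j$ for a smooth matrix $\Theta_j(a,t)$ with $\Theta_j(0,t)=\Theta(t)$. Let $U_j(t)=\partial_aX_2(0,t)$. Differentiating the lower block in $a$ gives

$$F+(D+\sigma_jQ(t))U_j(t)=U_j(t)\Theta(t).$$

At $t=0$ this yields $U_j=-\sum_iW_j(\theta_i)f_ie_i^{\mathrm T}$. Differentiating in $t$ then gives

$$\sum_iW_j(\theta_i)f_ie_i^{\mathrm T}\dot\Theta=\dot U_jS_*-D_j\dot U_j-\sigma_j\dot QU_j.\tag{2.7}$$

We next use the program. The matrix $\dot U_j$ is part of the mixed derivative of $w$. As the Jacobian in Lemma 2.3 is nonsingular, $\dot U_jS_*-D_j\dot U_j$ is a linear function of the source terms. This linear function depends on $j$, but not on $F$ or $\dot S$.

The sources (2.1) contribute $\sum_g\beta_g(\delta_jw,\dot w)M_{jg}$. For each $j$, the steps (c) contribute an element of a fixed space of dimension at most $p$. The source (2.2) equals

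$$\Xi+\begin{bmatrix}\dot S\,\delta_jV_1\\ \sigma_j\dot Q\,\delta_jV_2\end{bmatrix},\qquad\Xi=\delta A_j\dot V+\delta\dot A_jV.\tag{2.8}$$

The matrix $\Xi\in\mathbb R^{n\times q}$ does not depend on $j$. Its contributions to all $K$ identities together therefore lie in a fixed space of dimension at most $nq$.

Put $Q=Q(S_*)$ and $\Pi=I-Q$, so that $\operatorname{rank}\Pi\le q$. Define $\mathcal F$ by the linear conditions

$$\Pi\,\delta_jV_2=0,\qquad\Pi U_j=0,\qquad j=1,\dots,K.$$

Its codimension is at most $Kq(q+r)$.

Differentiating $Q(t)^2=Q(t)$ gives $Q\dot QQ=0$. For $F\in\mathcal F$, the columns of $\dot Q\,\delta_jV_2$ and $\dot QU_j$ thus lie in the range of $\Pi$. The second summand of (2.8) belongs to a fixed space of dimension at most $(r+q)q$. The last term of (2.7) belongs to one of dimension at most $qr$. Adding these dimensions proves (2.5) and (2.6).

For the last statement, replace $D_j$ by $D+\sigma_jI$ in $\mathcal C$. After diagonalizing $D$, the resulting matrix splits into the Cauchy matrices $[(d+\sigma_j-\vartheta_i)^{-1}]_{i,j}$, one for each eigenvalue $d$ of $D$. These are nonsingular. The replacement changes each of the $K^2$ blocks by a matrix of rank at most $q$. □

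Lemma 2.4 will give matrix products only on subspaces of the arguments. The next lemma repairs this defect. Consider

$$\tau(Y,F,\Delta)=\sum_{i=1}^K\langle Y_i,F_i\Delta_i\rangle,\qquad Y_i\in\mathbb R^{m\times c},\quad F_i\in\mathbb R^{m\times b},\quad\Delta_i\in\mathbb R^{b\times c}.\tag{2.9}$$

The *width* of a trilinear form is the least number of linear forms through which it depends on its third argument. Both rank and width are subadditive, and neither increases under linear substitutions in the individual arguments.

**Lemma 2.5.** *Let $K$ be even. Restrict $Y$ and $F$ in (2.9) to subspaces $\mathcal Y$ and $\mathcal F$ of codimensions at most $Kmc/16$ and $Kmb/16$. If the restricted form has rank at most $\rho$, then*

$$\mathsf R(\lceil m/2\rceil,Kb/2,c)\le4\rho.$$

*If it has width at most $\rho$, then $Kbc/2\le4\rho$.*

*Proof.* We begin with a fact about any subspace $\mathcal W$ of codimension $d$ in a space of matrices with $c$ columns. There are an invertible matrix $T$ and a set $B$ of at most $2d/c$ rows such that the rows outside $B$ can be prescribed arbitrarily in $\mathcal W+\mathcal WT$.

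To see this, let $\mathcal W_\ell$ consist of the $\ell$-th rows of those members of $\mathcal W$ whose earlier rows vanish. The codimensions of the spaces $\mathcal W_\ell$ sum to $d$. Let $B=\{\ell:\dim\mathcal W_\ell<c/2\}$. For generic $T$, we have $\mathcal W_\ell+\mathcal W_\ell T=\mathbb R^c$ for every $\ell\notin B$. The prescribed rows can then be matched in order, each correction leaving the earlier rows unchanged.

Now stack the $Y_i$, and likewise the $F_i$, into matrices with $Km$ rows. The argument is the same for rank and for width. Apply the fact to $\mathcal Y$, obtaining $|B|\le Km/8$. Since

$$\tau(YT,F,(\Delta_i))=\tau(Y,F,(\Delta_iT^{\mathrm T})),$$

enlarging $\mathcal Y$ to $\mathcal Y+\mathcal YT$ at most doubles the measure.

Require $F$ to vanish on the rows in $B$. Those rows of $Y$ become irrelevant, and we delete them from both matrices. The remaining form has measure at most $2\rho$. In it $Y$ is unrestricted, and $F$ lies in a subspace of codimension at most $Kmb/16$.

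Repeat the argument for $F$, using $\tau(Y,FT,(\Delta_i))=\tau(Y,F,(T\Delta_i))$. After deleting at most $Km/4$ rows in total, we have an unrestricted form of measure at most $4\rho$.

At least $K/2$ blocks retain at least $m/2$ rows. Keep $\lceil m/2\rceil$ rows in each of $K/2$ such blocks, and identify their matrices $Y_i$. The result is matrix multiplication of format $\lceil m/2\rceil\times(Kb/2)\times c$, whose width is $Kbc/2$. □

We say that a program has *$s$ multipliers* if all its steps (b) are products, each having a factor among $s$ designated values $\alpha_1,\dots,\alpha_s$. This describes an implementation by vector updates $u\leftarrow u+\alpha v$ in which inner products and scalar computations are steps (c).

We can now prove the main result.

**Theorem 2.6.** *Let $c_0=40000$ and let $k\ge1$ be an integer. Suppose Assumption 2.2 holds and*

$$q\le kr,\qquad r\ge200k,\qquad n\ge c_0k^3r,\qquad p\le nr/100.$$

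*Then*

$$L\ge\frac{\mathsf R(n,r,r)}{c_0k}.\tag{2.10}$$

*Furthermore, if the program has $s$ multipliers, then $s\ge r^2/64$.*

*Proof.* By adding zero queries, assume $q=kr$. Set

$$K=100k,\qquad b=\lfloor r/(2K)\rfloor,\qquad c=r-Kb.$$

Then $Kb\ge r/4$, $c\ge r/2$ and $m\ge0.8n$.

Choose distinct $\vartheta_0,\dots,\vartheta_K$ in $(\lambda-\varepsilon,\lambda+\varepsilon)$. Let $\mathcal S$ be the orthogonal similarity orbit of

$$\operatorname{Diag}(\vartheta_1I_b,\dots,\vartheta_KI_b,\vartheta_0I_c),$$

and arrange that $S_*$ equals this matrix. Since $\vartheta_0$ differs from the other eigenvalues, every matrix

$$\dot S=\begin{bmatrix}0&\Gamma\\ \Gamma^{\mathrm T}&0\end{bmatrix},\qquad\Gamma\in\mathbb R^{Kb\times c},$$

is tangent to $\mathcal S$.

Let $\Delta$ be the upper right block of $\dot\Theta$, with row blocks $\Delta_1,\dots,\Delta_K$. By (2.4), $\|\Delta-\Gamma\|_{\mathrm F}\le\|\Gamma\|_{\mathrm F}/\sqrt2$. The linear map $\Gamma\mapsto\Delta$ is therefore invertible. We may regard $\Delta$ as a free variable on which $\dot w$ depends linearly.

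Take $F=[F_1,\dots,F_K,0]\in\mathcal F$, and keep only the last $c$ columns in (2.6), retaining the notation $M_{jg}$ and $\mathcal N$. For $Z=(Z_j)\in\mathcal N^\perp$, put $Y_i=\sum_jW_j(\vartheta_i)Z_j$. Pairing (2.6) with $Z$ gives

$$\sum_{i=1}^K\langle Y_i,F_i\Delta_i\rangle=\sum_{j=1}^K\sum_{g=1}^L\langle Z_j,M_{jg}\rangle\,\beta_g(\delta_jw,\dot w).\tag{2.11}$$

On $\mathcal Y=\mathcal C\mathcal N^\perp$ we can choose $Z$ as a linear function of $Y$. By (2.1), the form (2.11) then has rank at most $2KL$.

We check the codimensions. By Lemma 2.4,

$$\frac{\operatorname{codim}\mathcal Y}{Kmc}\le\frac{nq+K(p+3q^2)+K^2qc}{Kmc}\le\frac1{40}+\frac1{40}+\frac{133k^2r}{n}<\frac1{16}.$$

The admissible $(F_1,\dots,F_K)$ have codimension at most $2Kq^2$, and even

$$\frac{3Kq^2}{Kmb}\le\frac{1500k^3r}{n}<\frac1{16}.\tag{2.12}$$

Lemma 2.5 yields $\mathsf R(\lceil m/2\rceil,Kb/2,c)\le8KL$. Splitting a product of format $n\times r\times r$ into at most $3\cdot8\cdot2$ products of this format gives $\mathsf R(n,r,r)\le384KL$. This proves (2.10).

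For the last statement we may assume $s\le r^2$. Impose on $F$ the further conditions $\delta_j\alpha_\ell=0$ for all $j$ and $\ell$. There are at most $Ks\le Kq^2$ of them, so (2.12) still applies.

The source of a product $\alpha_\ell v$ is now $\dot\alpha_\ell\,\delta_jv$. Hence (2.11) depends on $\Delta$ only through $\dot\alpha_1,\dots,\dot\alpha_s$, and has width at most $s$. Lemma 2.5 gives $4s\ge Kbc/2\ge r^2/16$. □

If each multiplier scales at least one vector of length $n$, the program thus performs at least $nr^2/64$ multiplications. For larger $n$, the number of multipliers can be bounded almost exactly.

**Theorem 2.7.** *Suppose Assumption 2.2 holds and the program has $s$ multipliers. If $n>5r^3(q+r)^2+rp$, then*

$$s+q\ge\frac{r(r+1)}2.$$

*Proof.* We may assume $s\le r^2$. Let $\mathcal S$ consist of all symmetric $S$ with simple eigenvalues and $\|S-\lambda I\|_2<\varepsilon$. Apply Lemma 2.4 with $K=r$.

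Every symmetric $\dot S$ is tangent to $\mathcal S$, and $\dot S\mapsto\dot\Theta$ is injective by (2.4). The matrices $\dot\Theta$ for which all $\dot\alpha_\ell$ vanish therefore form a space $\mathcal D$ whose dimension $d$ satisfies

$$r(r+1)/2-s\le d\le r^2.$$

Add the conditions $\delta_j\alpha_\ell=0$ to $\mathcal F$. Its codimension is now at most $r(q(q+r)+s)$, and every $\beta_g$ in (2.6) vanishes for $F\in\mathcal F$ and $\dot\Theta\in\mathcal D$. Define

$$\mathcal W=\operatorname{span}\big\{(f_ie_i^{\mathrm T}\dot\Theta)_{i=1}^r:\ F\in\mathcal F,\ \dot\Theta\in\mathcal D\big\}.$$

By (2.6), multiplication by $\mathcal C^{\mathrm T}$ maps $\mathcal W$ into $\mathcal N$. Its kernel has dimension at most $r^3q$. Thus

$$\dim\mathcal W\le nq+r(p+q^2+2qr)+r^3q.$$

If $F$ were unrestricted, the span would have dimension $m\sum_i\dim(e_i^{\mathrm T}\mathcal D)\ge md$. Each linear condition on $F$ lowers this dimension by at most $d$. Hence

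$$\dim\mathcal W\ge md-dr\big(q(q+r)+s\big).$$

Combining the two estimates and using $n=m+r$ gives

$$m(d-q)\le4r^3(q+r)^2+rp<m.$$

Therefore $d\le q$, which proves the theorem. □

## 3 Algorithms and Illustration

### 3.1 Objective Functions and Fixed-Point Iterations

Theorems 2.6 and 2.7 apply directly to the gradient of a cluster-stable model, whichever stepsize rule is used with it. They also have the following consequences.

**Corollary 3.1.**

1. *Let a program with $p=0$ and $q\le kr$ compute $f(z;A)$ and $X(z;A)$. Suppose $G=\nabla_zf$ satisfies Assumption 2.2, $r\ge400k$ and $n\ge8c_0k^3r$. Then $L\ge\mathsf R(n,r,r)/(6c_0k)$.*
2. *Let a program compute an iteration $z\mapsto T(z;A)$ and $X(z;A)$. Suppose $G=z-T(z;A)$ satisfies Assumption 2.2 except possibly (A2). Assume that, for some fixed $j$ and all $(z,A)$ near $(z_0,A_0)$, the set $\operatorname{Fix}(A)$ of fixed points is nonempty and*
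$$\operatorname{dist}(T^j(z;A),\operatorname{Fix}(A))\le\tfrac12\operatorname{dist}(z,\operatorname{Fix}(A)).$$
*Then (A2) holds. Hence Theorems 2.6 and 2.7, under their size restrictions, apply to one iteration.*

*Proof.* For the first statement, apply Theorem 2.6 with $2k$ to the program obtained by reverse differentiation.

For the second, local Lipschitz continuity gives a constant $M'$ with $\|z-T^j(z;A)\|\le M'\|G(z;A)\|$ near $(z_0,A_0)$. The triangle inequality then gives $\operatorname{dist}(z,\operatorname{Fix}(A))\le2M'\|G(z;A)\|$. □

The state $z$ may contain previous iterates, momentum terms or Lagrange multipliers. For a method with a fixed cycle of steps, $T$ denotes the whole cycle.

### 3.2 Sharpness of the Bounds

We first show that the quartic model attains the bounds.

**Proposition 3.2.** *Let $\mu>\lambda$ and $n>2r\ge4$. Model (1.1) satisfies the hypotheses of Theorem 2.1, and its gradient satisfies Assumption 2.2 at every $A_0$ of the form specified there. Its value and its gradient can each be computed with $q=r$, $p=0$ and $L\le3\mathsf R(n,r,r)$. Its gradient can also be computed with $q=r$ and $p=s=r(r+1)/2$.*

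*Proof.* The model is coordinate-free. By [9, Theorem 2.2], if $\lambda_r<\lambda_{r+1}$ and $\mu>\lambda_r$, its minimizers are exactly the matrices

$$B(\mu I-B^{\mathrm T}AB)^{1/2},\tag{3.1}$$

where $B$ runs over the orthonormal bases of $\mathcal E(A)$. This verifies the hypotheses of Theorem 2.1.

The gradient is $G(X;A)=(A-\mu I)X+X(X^{\mathrm T}X)$. The operation counts follow from this formula, from (1.1), and from $\mathsf R(n,r,r)\ge nr$. For the last count, compute the distinct entries of $X^{\mathrm T}X$ by steps (c) and use them as multipliers.

Take $A_0=\operatorname{Diag}(\lambda I,D)$ and $X_0=\sqrt{\mu-\lambda}\,[I_r,0]^{\mathrm T}$. A nearby zero of $G$ spans an invariant subspace whose $r$ eigenvalues are near $\lambda$. This gives (A1).

The Jacobian at $(X_0,A_0)$ is

$$\begin{bmatrix}Z_1\\Z_2\end{bmatrix}\longmapsto\begin{bmatrix}(\mu-\lambda)(Z_1+Z_1^{\mathrm T})\\(D-\lambda I)Z_2\end{bmatrix}.$$

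It is injective on the space $\mathcal T$ of matrices with a symmetric upper block. Hence, for some $\kappa$,

$$\|X-\tilde X\|_{\mathrm F}\le\kappa\|G(X;A)-G(\tilde X;A)\|_{\mathrm F}$$

for $X,\tilde X\in\mathcal T$ near $X_0$ and $A$ near $A_0$.

By the polar decomposition, every matrix near $X_0$ is moved into $\mathcal T$ by an orthogonal right factor near $I$. This applies in particular to a zero (3.1), which can be chosen to tend to $X_0$ as $A\to A_0$. Since $G(XO;A)=G(X;A)O$ for orthogonal $O$, condition (A2) follows. □

Thus the least value of $L$ has the exact order $\mathsf R(n,r,r)$ in the class of Theorem 2.1 with $n>2r$, and in the classes of Theorem 2.6 and Corollary 3.1(1) with fixed $k$. Under the hypotheses of Theorem 2.7, no program with $q=r$ can save more than $r$ of the quartic model's $r(r+1)/2$ multipliers.

We next show that some hypothesis beyond exactness is needed. Suppose $\lambda_r<\mu<\lambda_{r+1}$. With auxiliary variables $y\in\mathbb R^r$ and $B\in\mathbb R^{r\times r}$, and with $x_i$ denoting the columns of $X$, define

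$$G=\Big(AX-X\operatorname{Diag}(\mu-y_i^2),\quad(\|x_i\|^2-1)_{i=1}^r,\quad BX_1-I\Big).\tag{3.2}$$

At a zero, the $x_i$ are independent unit eigenvectors with eigenvalues at most $\mu$. They therefore form a basis of $\mathcal E(A)$. A zero exists whenever projection onto the first $r$ coordinates is injective on $\mathcal E(A)$.

For these matrices, $\|G\|^2$ is an exact model. It takes $r$ products with $A$ and only $O(nr+r^3)$ ordinary arithmetic operations. The residual (3.2) has $s=q=r$ and $p=r^2+2r$, so (A2) cannot be omitted from the bounds on $s$.

This model is not coordinate-free. It is not cluster-stable either, because an arbitrarily small splitting of a multiple eigenvalue can force its solutions to rotate through a fixed angle. We make no claim about its other local minimizers.

## 4 Discussions and Conclusions

We have determined, up to constant factors, the number of nonlinear operations needed to evaluate two classes of exact smooth models for several extreme eigenpairs. Within the stated ranges of $n$ and $q$, both coordinate-free models with compact sets of minimizers and cluster-stable models with $O(r)$ queries are as hard as a matrix product of format $n\times r\times r$. The quartic model of [9] is optimal in order in both classes. In the second class, free inner products do not help: removing the Gram matrix from the gradient leaves work of the same order elsewhere.

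The results have three limits. Firstly, the bounds in terms of $\mathsf R(n,r,r)$ are reductions. They show that a cheaper model would give a cheaper matrix multiplication algorithm, while the explicit order $nr^2$ is proved for implementations by vector updates. The constants have not been optimized.

Secondly, the bounds concern one evaluation of an exact characterization, and not the total work needed to reach a given tolerance. For example, a fixed polynomial filter applied to a fixed block can approximate the eigenspace with $L=0$, but it does not satisfy (A1).

Thirdly, smoothness is assumed. An iteration that selects individual Ritz vectors is not smooth at a multiple eigenvalue, and is not covered in that form.

It remains open whether the factor $1/k$ in (2.10) can be removed. It also remains open whether a model as cheap as (3.2) can be free of spurious local minimizers for arbitrary eigenvalue multiplicities.
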